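# Size Bounds for Uniform and Rational Semidefinite Representations of Finite Varieties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a radical ideal with $N$ complex zeros, of which $s\ge 1$ are real. Laurent described the moment cone of the real zeros satisfying $k$ polynomial inequalities by a linear matrix inequality of size $(k+1)N$. We study how far this size can be reduced. Call a semidefinite representation uniform if its coefficients are meromorphic functions of the inequalities, which may have any degree. We prove that every uniform representation has size at least $(k+1)s$. Laurent's representation is therefore exactly optimal among uniform ones when all zeros are real, as in 0/1 programming. If the ideal is defined over $\mathbb Q$ and every zero is conjugate to a real one, the least size of a uniform representation over $\mathbb Q$ is $(k+1)s+\sqrt{2(N-s)}$, up to a factor $\sqrt2$ and an additive constant. Finally, the optimum of a single feasible rational instance is the value of a rational semidefinite program of size $O(N^{1/4})$, and this order is best possible.

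## 1 Introduction

Many problems of discrete and algebraic optimization ask for the minimum of a polynomial over those solutions of a polynomial system that satisfy some inequalities. Throughout, $\mathcal I\subseteq\mathbb R[x_1,\ldots,x_n]$ is a radical ideal with finite complex variety $V$, and

$$S:=V\cap\mathbb R^n,\qquad N:=|V|,\qquad s:=|S|\ge1,\qquad c:=(N-s)/2 .$$

Given polynomials $f$ and $h=(h_1,\ldots,h_k)$, the problem is

$$p^*(f,h):=\min_{v\in F_h}f(v),\qquad F_h:=\{v\in S\mid h_1(v)\ge0,\ldots,h_k(v)\ge0\}, \tag{1}$$

with $p^*=+\infty$ if $F_h=\emptyset$. Laurent [12, Theorem 22 and Corollary 23] rewrote (1) as a semidefinite program with $k+1$ blocks of order $N$. Her program can be written down without knowing $V$ or $F_h$. Its coefficients depend linearly on $f$ and $h$, and they are rational when the input is rational. She points out in [12, Section 4] that its drawback is its size, which is governed by $N$ even when $s$ is small. We ask how much of this size is necessary.

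**Lower bounds for fixed convex sets.** The theory of semidefinite lifts bounds the size of representations of a given convex set. See Gouveia, Parrilo and Thomas [9], Lee, Raghavendra and Steurer [13], and, for the cones in Lasserre's hierarchy, Averkov [1]. For fixed $h$, the cone behind (1) is isomorphic to an orthant of dimension $|F_h|$. Its smallest lift has size $|F_h|\le s$ [9], so this theory cannot account for the factor $k+1$ or for the nonreal points. We know of no earlier lower bound that does.

**Rational coefficients.** The nonreal points can be removed by passing to the real radical, as computed by Lasserre, Laurent and Rostalski [11]. In general that ideal is not defined over $\mathbb Q$. Baldi, Krick and Mourrain [2] prove a rational version of Parrilo's sum of squares theorem [17], which is dual to Laurent's result. Their Gram matrices again have order $N$. Nie, Ranestad and Sturmfels [16] study the degree of the value of a semidefinite program of given size. In the other direction, Meiburg [15, Appendix D.3] encodes a given real algebraic number by a rational program of polynomial size.

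### 1.1 Preliminaries: Moment matrices and uniform representations

Set $\mathcal Q:=\mathbb R[x_1,\ldots,x_n]/\mathcal I$ and fix a monomial basis $\mathcal B$ of $\mathcal Q$. Evaluation at $S$ and at one point of each conjugate pair identifies $\mathcal Q$ with $\mathbb R^S\times\mathbb C^c$. We regard $f$ and the $h_j$ as arbitrary elements of $\mathcal Q$, and a vector $y\in\mathbb R^{\mathcal B}$ as a linear functional on $\mathcal Q$. Let $\zeta_v$ denote evaluation at $v$, and put

$$C:=\operatorname{cone}(\zeta_v\mid v\in S),\qquad C_h:=\operatorname{cone}(\zeta_v\mid v\in F_h).$$

For a finite list $\mathcal A$ in $\mathcal Q$, set $M_{\mathcal A}(y):=(y(ab))_{a,b\in\mathcal A}$. Let $h_j*y$ be the functional $g\mapsto y(h_jg)$. Laurent's theorem states that

$$C_h=\{y\mid M_{\mathcal B}(y)\succeq0,\ M_{\mathcal B}(h_j*y)\succeq0\ \ (j=1,\ldots,k)\}. \tag{2}$$

Minimizing $y(f)$ subject to (2) and $y(1)=1$ gives $p^*(f,h)$.

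A *pencil of size $m$* is an affine map $A(z)=A_0+\sum_{i=1}^qz_iA_i$ into the real symmetric matrices of order $m$. Several blocks form a single pencil, and their sizes add. Linear equations are free of charge, since they can be eliminated.

A *formula* on a real vector space is a quotient of two real analytic functions. Every rational function is a formula. A statement holds *generically* if it holds outside the zero set of some nonzero analytic function.

**Definition 1** *Fix $\mathcal I$ and $k\ge0$.*

**(i)** *A* uniform representation *consists of a pencil $A$ and an affine map $\pi:\mathbb R^q\to\mathbb R^{\mathcal B}$, whose coefficients are formulas in $h\in\mathcal Q^k$, such that generically*
$$C_h=\{\pi(z)\mid A(z)\succeq0\}.$$
*It is* defined over $\mathbb Q$ *if the coefficients are rational functions over $\mathbb Q$ of the coordinates of $h$ in the basis $\mathcal B$.*

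**(ii)** *A* uniform formulation *consists of a pencil $A$ and an affine function $\phi$, whose coefficients are formulas in $(f,h)$, such that generically*
$$p^*(f,h)=\inf\{\phi(z)\mid A(z)\succeq0\}.$$

We do not limit the complexity of the formulas or the number of variables, and we assume no constraint qualification.

### 1.2 Preliminaries: Sums of signs

A *sum of signs* on $\mathbb R^l$ is a finite sum $\sum_i\operatorname{sgn}g_i$, where the $g_i$ are real polynomials. Such functions are also called algebraically constructible; see the survey [14]. They form a ring that is closed under polynomial substitution. Write $[E]$ for the indicator of a condition $E$. The ring contains

$$[g=0]=1-\operatorname{sgn}g^2,\qquad 2[g>0]=\operatorname{sgn}g+\operatorname{sgn}g^2. \tag{3}$$

Let $\chi$ be the additive Euler characteristic of semialgebraic sets, which equals $(-1)^d$ on an open $d$-cell. It agrees with the usual Euler characteristic on compact sets, and integration against it satisfies Fubini's theorem [7, Chapter 4]. We use the following theorem of Parusiński and Szafraniec; see also Coste and Kurdyka [6].

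**Theorem 2** *([18], [14, Theorem 3.1]) Let $W\subseteq\mathbb R^l\times\mathbb R^{l'}$ be a real algebraic set whose fibres $W_a$ $(a\in\mathbb R^l)$ are compact. Then $a\mapsto\chi(W_a)$ is a sum of signs.*

The next two consequences are known. We include their short proofs.

**Lemma 3** *If $\Psi(a,z)$ is a sum of signs on $\mathbb R^l\times\mathbb R^q$, then so is $a\mapsto\int\Psi(a,z)\,d\chi(z)$. If $q=1$, so is $a\mapsto\lim_{z\to+\infty}\Psi(a,z)$.*

PROOF. We may assume $\Psi=\operatorname{sgn}g$. Put $x=(z,w)$ and $P(a,x)=w^2-g(a,z)$, and let $e$ be the degree of $P$ in $x$. By Fubini's theorem, the zero set of $P(a,\cdot)$ has Euler characteristic $(-1)^q+\int\operatorname{sgn}g\,d\chi$. The compact set

$$\{(x_0,x)\mid x_0^2+\|x\|^2=x_0,\ \ x_0^{e+1}P(a,x/x_0)=0\}$$

consists of the origin and a semialgebraic copy of that zero set. So Theorem 2 gives the first claim. If $q=1$ and $g=\sum_jg_j(a)z^j$, the limit equals $\sum_j\operatorname{sgn}(g_j)\prod_{i>j}[g_i=0]$. ∎

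### 1.3 Contents of the paper

In Section 2 we prove that every uniform representation has size at least $(k+1)s$ (Theorem 6). When $V=S$, no uniform representation is smaller than (2), even by one row. A uniform formulation needs size $(k+1)s-1$ and, if $k\ge1$, at least $s-1$ variables (Theorem 9). Laurent's program has $N-1$ free variables. The main tool is that $2^m$ times the feasibility indicator of a pencil of size $m$ is a sum of signs of polynomials in its coefficients.

Section 3 concerns the nonreal points. Define

$$r:=\min\Big\{j\ge 1\ \Big|\ \tbinom{j+1}2>N-s\Big\}\ \text{ if }N>s,\qquad r:=0\ \text{ if }N=s, \tag{4}$$

so that $r\le\lceil\sqrt{2(N-s)}\,\rceil$. We show that the basis $\mathcal B$ in Parrilo's theorem for $S$ can be replaced by $s+r$ polynomials, and by no fewer (Theorem 12). Our choice uses approximations to the points of $V$. If only boundedly many arithmetic operations and comparisons are allowed, then $(N+s)/2$ polynomials are needed already for $n=1$, while $(N+s)/2+1$ suffice (Theorem 13).

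In Section 4 we assume that $\mathcal I$ is defined over $\mathbb Q$. If every point of $V$ is conjugate to a real point, the least size $m$ of a uniform representation over $\mathbb Q$ satisfies

$$\sqrt{(k+1)^2s^2+2(N-s)}-\tfrac12\ \le\ m\ \le\ (k+1)s+\Big\lceil\sqrt{2(N-s)}\,\Big\rceil \tag{5}$$

(Theorem 14). The two bounds agree asymptotically when either of $(k+1)s$ and $\sqrt{N-s}$ dominates the other. In between, we leave open a factor of up to $\sqrt2$. Lastly, the optimal value of one rational instance needs size $\Theta(N^{1/4})$ in the worst case (Theorem 16). That construction starts from an approximation to the optimum, so it is a result about representations and not a method for solving (1).

## 2 The Cost of the Real Points

### 2.1 Approach via the Euler characteristic

Fix integers $m$, $q$ and $\rho\ge0$. Let $a$ be the list of coefficients of a pencil $A$ of size $m$ and of an affine function $\ell$, both in $q$ variables. Set

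$$Z_a:=\{z\in\mathbb R^q\mid A(z)\succeq0,\ \ell(z)=0\}.$$

**Proposition 4** *There is a sum of signs $\Phi$ such that $\Phi(a)=2^\rho[Z_a\neq\emptyset]$ for every $a$ with $\operatorname{rank}A(z)\le\rho$ on $Z_a$. For $\rho=m$, this holds for all $a$.*

PROOF. For a symmetric matrix $X$, write $\det(\lambda I+X)=\sum_jE_j(X)\lambda^{m-j}$. Then $X$ is positive semidefinite of rank $j$ if and only if $E_1,\ldots,E_j>0$ and $E_{j+1}=\cdots=E_m=0$. This condition contains $j$ strict inequalities. Summing over $j\le\rho$ and using (3), we see that

$$\Psi(a,z):=2^\rho\,[z\in Z_a,\ \operatorname{rank}A(z)\le\rho]$$

is a sum of signs. By Lemma 3, so is

$$\Phi(a):=\int\Psi(a,z)\,d\chi(z)+\lim_{R\to+\infty}\int\Psi(a,z)\,[\|z\|^2=R]\,d\chi(z).$$

Suppose the rank condition holds, so that $\Psi(a,\cdot)$ is $2^\rho$ times the indicator of $Z_a$. For large $R$, the set $Z_a\cap\{\|z\|^2=R\}$ has a constant Euler characteristic $\chi_\infty$. By Fubini's theorem, $Z_a\cap\{\|z\|^2>R\}$ has Euler characteristic $-\chi_\infty$. Hence, for large $R$,

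$$\Phi(a)=2^\rho\big(\chi(Z_a)+\chi_\infty\big)=2^\rho\,\chi\big(Z_a\cap\{\|z\|^2\le R\}\big).$$

The last set is compact and convex. Its Euler characteristic is 1 if $Z_a\ne\emptyset$ and 0 otherwise. ∎

We test sums of signs on a family of curves. Let $t_1,\ldots,t_L$ be linear coordinates on the space of inputs, and let $D\le L$. Fix positive reals $w_1,\ldots,w_L$ that are linearly independent over $\mathbb Q$. For $\sigma\in\{\pm1\}^D$, put

$$t^\sigma(\varepsilon):=(\sigma_1\varepsilon^{w_1},\ldots,\sigma_D\varepsilon^{w_D},\varepsilon^{w_{D+1}},\ldots,\varepsilon^{w_L}).$$

A statement holds *at $\sigma$* if it holds at $t^\sigma(\varepsilon)$ for all small $\varepsilon>0$. These curves define what is called a fan of orderings, and the next lemma is the easy direction of Bonnard's fan criterion [4].

**Lemma 5** *A statement that holds generically holds at every $\sigma$. For every formula $g$, the signs of $g$ at the $2^D$ vectors $\sigma$ add up to a multiple of $2^D$.*

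PROOF. Let $g=\sum_\alpha g_\alpha t^\alpha$ be analytic and nonzero. The numbers $w^T\alpha$ are distinct and tend to infinity. So along each curve $g$ is dominated by one term, the nonzero term with least $w^T\alpha$. The sign of $g$ at $\sigma$ is therefore $\pm\prod_{i\le D}\sigma_i^{\alpha_i}$, where $\alpha$ and the leading sign do not depend on $\sigma$. In particular it is nonzero. The sign of a quotient has the same form, and such a function of $\sigma$ sums to $0$ or $\pm2^D$. ∎

We can now prove the main lower bound. Its last step is the parity argument that Rivest and Vuillemin [20] used for Boolean decision trees.

**Theorem 6**

**(i)** *Every uniform representation has size at least $(k+1)s$. More precisely, if generically all its feasible matrices $A(z)$ have rank at most $\rho$, then $\rho\ge(k+1)s$.*

**(ii)** *Consider a finite decision tree in which each node tests the feasibility of $A(z)\succeq0$, for a pencil whose coefficients are formulas in $(f,h)$. If the tree generically decides whether $p^*(f,h)<0$, then the sizes along some path add up to at least $(k+1)s$.*

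**(iii)** *Every uniform formulation has size at least $(k+1)s-1$.*

PROOF. For $(h_0,h)\in\mathcal Q^{k+1}$, let $E$ be the condition that $h_0(v),\ldots,h_k(v)$ are all positive for some $v\in S$. We claim:

$$\text{if }2^\rho[E]\text{ is generically a sum of signs of formulas, then }\rho\ge(k+1)s. \tag{6}$$

Put $D=(k+1)s$, and choose coordinates on $\mathcal Q^{k+1}$ whose first $D$ members are the values $h_j(v)$ for $0\le j\le k$ and $v\in S$. The number of $\sigma$ at which $E$ holds is

$$2^D-(2^{k+1}-1)^s,$$

which is odd. By Lemma 5, $2^\rho$ times this number is divisible by $2^D$. This proves (6).

(i) Add the equation $\pi(z)(h_0)=1$ to the representation. Generically, the resulting system is feasible exactly when $y(h_0)=1$ for some $y\in C_h$, that is, when $E$ holds. Apply Proposition 4 and (6).

(ii) With $h_0=-f$, the condition $p^*<0$ is generically $E$. Let $m$ be the largest total size of a path. The indicator of reaching a given leaf is a product of factors $[Z_a\neq\emptyset]$ or $1-[Z_a\ne\emptyset]$, one for each node on the path. By Proposition 4, $2^m$ times this product is a sum of signs of formulas. Sum over the accepting leaves and apply (6).

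(iii) Generically $p^*\ne0$. In that case, $p^*<0$ if and only if the system $A(z)\succeq0$, $\phi(z)\le0$ is feasible. This system has one more row than $A$, so (ii) applies. ∎

A comparison of two formulas is a test of size 1. Part (ii) thus covers formulations that are chosen after inspecting the input: in the worst case, each comparison lowers the bound in (iii) by at most one.

**Remark 7** The proof uses little about the semidefinite cone. By (3), $2[g\ge0]$ is a sum of signs. So the size bound in (i) also holds if $A(z)\succeq0$ is replaced by $m$ nonstrict polynomial inequalities and any number of polynomial equations in $z$, provided that their solution set is convex. Without convexity no inequality is needed, since $g\ge0$ can be written as $g=w^2$.

### 2.2 Approach via power series

Our second tool also takes the number of equations into account. Consider a system

$$Y\succeq0,\qquad\langle B_i,Y\rangle=b_i\quad(i=1,\ldots,e), \tag{7}$$

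where $Y$ has order $m$ and the coefficients are formulas in $t$.

**Proposition 8** *If (7) is solvable at $\sigma$, then it is solvable at every element of a coset $\sigma H$, where $H$ is a subgroup of $\{\pm1\}^D$ of index at most $2^{\min(m,e)}$.*

The proof works in fields of Hahn series, which Bodirsky, Kummer and Thom [3] have also used to study semidefinite representability.

PROOF. We may assume $D=L$, since $H$ can afterwards be intersected with a smaller group. After reflecting coordinates, we may also assume that the given vector is $\mathbf 1=(1,\ldots,1)$.

Let $\Gamma:=\sum_i\mathbb Zw_i$. By a *lattice* we mean a subgroup $\Lambda\subset\mathbb R$ that contains $\Gamma$ with finite index. Every lattice is free abelian of rank $D$. Let $K_\Lambda$ be the field of real series $\sum_{\gamma\in\Lambda}a_\gamma\varepsilon^\gamma$ with well-ordered support, ordered by the sign of the lowest term. The union $\mathbb K$ of these fields is henselian, with residue field $\mathbb R$ and divisible value group. It is therefore real closed [8, Section 4.3].

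The substitution $t=t^\sigma(\varepsilon)$ maps formulas into $K_\Gamma$ and preserves their signs at $\sigma$. Denote the resulting system by $(7)^\sigma$. By quantifier elimination, (7) is solvable at $\sigma$ if $(7)^\sigma$ is solvable over $\mathbb K$, and unsolvable at $\sigma$ otherwise.

Call $\Lambda$ *good* if $(7)^{\mathbf 1}$ has a solution $Y=\sum_ju_ju_j^T$ with all $u_j\in K_\Lambda^m$. Good lattices exist because $\mathbb K$ is real closed. Choose one with $[\Lambda:\Gamma]$ minimal, together with such a solution $Y$.

Each of the $2^D$ homomorphisms $\tau:\Lambda\to\{\pm1\}$ defines an automorphism of $K_\Lambda$ by $\varepsilon^\gamma\mapsto\tau(\gamma)\varepsilon^\gamma$. The matrix $\tau(Y)=\sum_j\tau(u_j)\tau(u_j)^T$ is positive semidefinite, and it solves $(7)^\sigma$ for $\sigma=(\tau(w_i))_i$. These vectors $\sigma$ form a subgroup $H$. Its index is the order of the group $G$ of those $\tau$ that are trivial on $\Gamma$. Thus the index is

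$$|G|=[\Lambda:\Lambda_0],\qquad\text{where }\Lambda_0:=\Gamma+2\Lambda .$$

The average of $\tau(Y)$ over $\tau\in G$ solves $(7)^{\mathbf 1}$ and has entries in $K_{\Lambda_0}$. Diagonalizing over this ordered field, write it as $\sum_jd_jv_jv_j^T$ with at most $m$ terms and all $d_j>0$. Carathéodory's theorem over the same field gives a solution of this form with at most $\min(m,e)$ terms.

Each $d_j$ is $\varepsilon^{\gamma_j}$ times a square in $K_{\Lambda_0}$, for some $\gamma_j\in\Lambda_0$. Hence $\Lambda':=\Lambda_0+\sum_j\mathbb Z\gamma_j/2$ is good. By the minimality of $\Lambda$,

$$[\Lambda:\Lambda_0]\le[\Lambda':\Lambda_0]\le2^{\min(m,e)}.\qquad∎$$

**Theorem 9** *If $k\ge1$, every uniform formulation has at least $s-1$ variables, whatever its size.*

PROOF. Let the pencil have $q$ variables. Generically, it is feasible if and only if $F_h\ne\emptyset$. Take $D=ks$, with the values $h_j(v)$ for $1\le j\le k$ and $v\in S$ as the first $D$ coordinates.

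For each $\sigma$ at which the pencil is feasible, fix a solution over $\mathbb K$. For a large integer $l$, all these solutions satisfy $1\pm t_1^{2l}z_i\ge0$ for $i=1,\ldots,q$. Append these inequalities to the pencil. This does not change feasibility at any $\sigma$.

For $t_1\ne0$, no nontrivial combination of $A_1,\ldots,A_q$ is now positive semidefinite. So the sum of their span and the semidefinite cone is closed. By separation, the pencil is infeasible exactly when

$$Y\succeq0,\qquad\langle A_0,Y\rangle=-1,\qquad\langle A_i,Y\rangle=0\quad(i=1,\ldots,q)$$

is solvable. By Proposition 8, the nonempty set of $\sigma$ at which $F_h=\emptyset$ contains a coset of index at most $2^{q+1}$.

For each $v\in S$, project this coset to the $k$ coordinates belonging to $v$. The image is a coset that misses $(1,\ldots,1)$, so it has at most $2^{k-1}$ elements. The original coset therefore has at most $2^{(k-1)s}$ elements, and its index is at least $2^s$. Hence $q+1\ge s$. ∎

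## 3 Truncated Moment Matrices

As in [12, Section 4], we now replace $\mathcal B$ by a shorter list $\mathcal A$. We allow its members to be arbitrary elements of $\mathcal Q$. Let $\Sigma(\mathcal A)\subseteq\mathcal Q$ be the cone of sums of squares of elements of $\operatorname{span}\mathcal A$.

**Definition 10** *The list $\mathcal A$ is* exact *if $\{y\mid M_{\mathcal A}(y)\succeq0\}=C$. It is* complete *if $\Sigma(\mathcal A)$ contains every element of $\mathcal Q$ that is nonnegative on $S$.*

The theorems of Laurent and Parrilo say that $\mathcal B$ is exact and complete. The cone $\{y\mid M_{\mathcal A}(y)\succeq0\}$ is dual to $\Sigma(\mathcal A)$, so complete lists are exact. If $\mathcal A$ is exact, then the convex cone $\Sigma(\mathcal A)$ is dense in the cone of elements nonnegative on $S$. It therefore contains every element that is positive on $S$.

Let $\mathcal Q_0\cong\mathbb C^c$ consist of the elements vanishing on $S$. Choose $u_1,\ldots,u_l$ spanning $\mathcal Q_0\cap\operatorname{span}\mathcal A$. For a real symmetric matrix $Y$ of order $l$, put $\mu(Y):=\sum_{i,j}Y_{ij}u_iu_j\in\mathcal Q_0$.

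**Lemma 11** *Assume $N>s$. Then $\mathcal A$ is complete if and only if*

**(a)** *restriction maps $\operatorname{span}\mathcal A$ onto $\mathbb R^S$, and*

**(b)** *$\mu$ is onto $\mathcal Q_0$ and its kernel contains a positive definite matrix.*

PROOF. Let $\mathcal A$ be complete. If a sum of squares vanishes at a real point, so does each summand. Applied to the indicator of a point of $S$, this gives (a). Applied to elements of $\mathcal Q_0$, it shows that $\mu$ maps the semidefinite cone onto $\mathcal Q_0$. In particular $-\mu(I)=\mu(Y)$ for some $Y\succeq0$, and $I+Y$ lies in the kernel.

Conversely, let $f\ge0$ on $S$. By (a), there is $u\in\operatorname{span}\mathcal A$ with $f-u^2\in\mathcal Q_0$. By (b), $f-u^2=\mu(Y)$ for some $Y$. Adding a large positive definite element of the kernel makes $Y$ positive semidefinite. ∎

**Theorem 12** *The least length of a complete list is $s+r$, with $r$ as in (4). It is attained by polynomials with rational coefficients.*

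PROOF. If $N=s$, the argument for (a) shows that a complete list spans $\mathcal Q$, and $\mathcal B$ is such a list. Assume $N>s$. If $\mathcal A$ is complete, take $u_1,\ldots,u_l$ to be a basis in Lemma 11. Then $\dim\operatorname{span}\mathcal A=s+l$ by (a), and $\binom{l+1}2>N-s$ by (b). This proves the lower bound.

For the construction, we first find $\xi_1,\ldots,\xi_c\in\mathbb C^r$ such that $\xi_j^T\xi_j=0$ and the $2c$ real and imaginary parts of the matrices $\xi_j\xi_j^T$ are linearly independent. If $r=2$, then $c=1$ and $\xi_1=(1,\sqrt{-1})$ works.

Let $r\ge3$, and suppose that $j<c$ vectors have been chosen. Since $2j\le\binom{r+1}2-3$, there are two independent real symmetric matrices $B_1,B_2$ of trace zero that are orthogonal to the $2j$ matrices obtained so far. The quadric $\xi^T\xi=0$ is irreducible, and no nontrivial complex combination of $B_1,B_2$ is a multiple of $I$. Hence $\xi^TB_1\xi/\xi^TB_2\xi$ is a nonconstant rational function on the quadric. It takes a nonreal value at some point $\xi_{j+1}$. Pairing with $B_1$ and $B_2$ shows that the real and imaginary parts of $\xi_{j+1}\xi_{j+1}^T$ are independent modulo the earlier matrices.

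Define $u_i\in\mathcal Q_0\cong\mathbb C^c$ by $u_i=((\xi_1)_i,\ldots,(\xi_c)_i)$ for $i=1,\ldots,r$. Then $\mu(Y)=(\xi_j^TY\xi_j)_j$, so $\mu$ is onto and $\mu(I)=0$. By Lemma 11, the $u_i$ together with the indicators $e_v$ of the points $v\in S$ form a complete list.

Finally, replace the $e_v$ and $u_i$ by nearby elements $e_v'$ and $u_i'$ with rational coordinates in $\mathcal B$. Condition (a) persists. Subtracting a small real combination of the $e'_v$ from $u_i'$ gives an element of $\mathcal Q_0$ close to $u_i$. The map $\mu'$ defined by these elements is close to $\mu$. It is therefore onto, and its kernel contains a matrix close to $I$. So (b) persists as well. ∎

This construction needs approximations to the points of $V$. Without them, one can save only about half of the $N-s$ extra rows.

**Theorem 13** *Assume $N>s$.*

**(i)** *If the real linear form $\ell$ is injective on $V$, then $(1,\ell,\ldots,\ell^{(N+s)/2})$ is complete.*

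**(ii)** *Consider finitely many lists, each of $m$ univariate polynomials whose coefficients are rational functions of the coefficients of a monic polynomial $g$ of degree $N$. Suppose that, for every monic squarefree $g\in\mathbb Q[x]$ of degree $N$ with exactly $s$ real roots, one of the lists is defined and exact for the ideal $(g)$. Then $m\ge(N+s)/2$.*

Part (ii) applies to every procedure whose number of arithmetic operations and comparisons is bounded in terms of $N$.

PROOF. (i) We have $\mathcal Q=\mathbb R[\ell]/(g_1g_2)$, where $g_1$ has the $s$ roots $\ell(S)$, and $g_2$ is monic of degree $2c$ without real roots. Condition (a) is clear. Take $u_i=g_1\ell^i$ for $0\le i\le c$. Since $g_1$ is invertible modulo $g_2$, the map $\mu$ is onto. For small $\delta>0$, the polynomial $g_2-\delta\sum_{i=0}^c\ell^{2i}$ is nonnegative on $\mathbb R$, hence a sum of squares. So $g_2$ has a positive definite Gram matrix, and this matrix lies in the kernel of $\mu$.

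(ii) Multiplying each list by a common denominator, we may assume that its coefficients are polynomials. Take $D=L=s+c$ and specialize to

$$g=\prod_{i=1}^s(x-i)\prod_{j=1}^c\big((x+j)^2+t_{s+j}\big).$$

For each list, viewed as a vector $a$ of polynomials, consider the following system in a matrix $Y\succeq0$ of order $m$:

$$a^TYa\equiv t_i \pmod{x-i}\quad(i\le s),\qquad a^TYa\equiv-1\pmod{(x+j)^2+t_{s+j}}\quad(j\le c).$$

It has the form (7). For each rational $t>0$ some list is exact. The system for that list is solvable, because the prescribed values at the real roots are positive.

The set of $t>0$ for which no system is solvable is thus semialgebraic with empty interior, so it lies in a hypersurface. By Lemma 5 and quantifier elimination, one of the systems is solvable at $\sigma=\mathbf 1$.

That system is solvable at no other $\sigma$. Indeed, a negative coordinate of $t$ would force $a^TYa$ to be negative at a real point. So the group $H$ in Proposition 8 is trivial, and $m\ge s+c$. ∎

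## 4 Representations over the Rationals

In this section $\mathcal I$ is generated by polynomials with rational coefficients.

### 4.1 Uniform representations

Galois orbits without a real point can be deleted from $V$ without changing $S$ or leaving $\mathbb Q$. The hypothesis in part (ii) below says that this has been done.

**Theorem 14** *Put $\rho:=(k+1)s$.*

**(i)** *There is a uniform representation defined over $\mathbb Q$ of size $\rho+r$. It has no additional variables, and its coefficients are affine in $h$.*

**(ii)** *Assume that every point of $V$ is Galois conjugate to a point of $S$. Then the size $m$ of every uniform representation defined over $\mathbb Q$ satisfies*
$$\binom{m+1}2\ \ge\ \binom{\rho+1}2+N-s .$$
*In particular, the least such size satisfies (5).*

PROOF. (i) Let $\mathcal A$ be a rational complete list of length $s+r$. Let $\mathcal A'$ consist of $s$ of its members that restrict to a basis of $\mathbb R^S$. The condition $M_{\mathcal A}(y)\succeq0$ says that $y=\sum_{v\in S}\lambda_v\zeta_v$ with $\lambda\ge0$. For such $y$, the matrix $M_{\mathcal A'}(h_j*y)$ is congruent to $\operatorname{diag}(\lambda_vh_j(v))_{v\in S}$, as in [12, Lemma 21]. Therefore

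$$C_h=\{y\mid M_{\mathcal A}(y)\succeq0,\ M_{\mathcal A'}(h_j*y)\succeq0\ \ (j=1,\ldots,k)\}.$$

(ii) Let $A_{\rm lin}$ and $\pi_{\rm lin}$ be the linear parts of $A$ and $\pi$. Choose a rational $h$ for which the representation is valid and every $h_j$ is positive on $S$. The image of $\pi$ is then an affine subspace defined over $\mathbb Q$ that contains $0$ and all $\zeta_v$ with $v\in S$. By conjugation, its complexification contains $\zeta_v$ for every $v\in V$. These vectors form a basis of $\mathbb C^{\mathcal B}$. So $\pi_{\rm lin}$ is onto for this $h$, and hence generically.

By Theorem 6(i), there is an $h$ for which the representation is valid, $\pi_{\rm lin}$ is onto, and some feasible matrix $A(z^*)$ has rank at least $\rho$. Let $\mathcal F$ be the space of symmetric matrices whose range lies in that of $A(z^*)$. Then $\dim\mathcal F\ge\binom{\rho+1}2$.

If $A_{\rm lin}(z)\in\mathcal F$, then $z^*+\lambda z$ is feasible for small $\lambda$, so $\pi_{\rm lin}(z)\in\operatorname{span}C$. Thus

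$$A_{\rm lin}^{-1}(\mathcal F)\subseteq\pi_{\rm lin}^{-1}(\operatorname{span}C).$$

The left side has codimension at most $\binom{m+1}2-\binom{\rho+1}2$, and the right side has codimension $N-s$. This proves the inequality. It can be rewritten as $(m+\frac12)^2\ge(\rho+\frac12)^2+2(N-s)$, which together with (i) gives (5). ∎

**Example 15** Let $\mathcal I$ be generated by an irreducible polynomial in $\mathbb Q[x]$ of degree 1000 with 10 real roots, and let $k=5$. Representation (2) has size 6000. Using the list from Theorem 13(i) in the construction above gives size 556. By Theorem 14, the least size of a uniform representation over $\mathbb Q$ lies between 75 and 105.

### 4.2 A single instance

If $f$ and $h$ are rational and $F_h\neq\emptyset$, then $p^*(f,h)$ is a real algebraic number of degree at most $N$. Conversely, the least real root of a squarefree polynomial $g$ is the optimum of (1) with $\mathcal I=(g)$, $f=x$ and $k=0$. A *rational program* is a problem $\inf\{\phi(z)\mid A(z)\succeq0\}$ in which the pencil $A$ and the affine function $\phi$ have rational coefficients.

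**Theorem 16**

**(i)** *Every real algebraic number of degree at most $N$ is the attained optimum of a rational program of size $12\lceil(N+1)^{1/4}\rceil$.*

**(ii)** *Let $1\le s\le N$ with $N-s$ even. There is an irreducible $g\in\mathbb Q[x]$ of degree $N$ with exactly $s$ real roots, none of which is the value of a rational program of size less than $2N^{1/4}-2$.*

In (i), one square root is gained from the polynomial evaluation scheme of Paterson and Stockmeyer [19]. The other comes from packing its multiplications into matrices. The relaxation is exact by the local stability principle for nearest point problems of Cifuentes, Agarwal, Parrilo and Thomas [5], which we prove directly in the form needed. Part (ii) adapts the parameter count of Gouveia, Robinson and Thomas [10].

PROOF. (i) Put $d:=\lceil(N+1)^{1/4}\rceil$ and $M:=d^2$. Write the minimal polynomial of the given number $\theta$ as $g=\sum_{i<M^2}g_ix^i$. Consider the following $2M+2$ equations in the $2M+2$ unknowns $x_1,x_2,a_0,\ldots,a_{M-1},b_1,\ldots,b_M$:

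$$\begin{aligned}
&a_0=1,\qquad a_{j+1}=x_1a_j\quad(0\le j\le M-2),\qquad x_2=x_1a_{M-1},\\
&b_M=0,\qquad b_l=x_2b_{l+1}+\sum_{j<M}g_{lM+j}a_j\quad(1\le l\le M-1),\\
&0=x_2b_1+\sum_{j<M}g_ja_j .
\end{aligned}$$

The first $2M+1$ equations express the other unknowns, one after another, as polynomials in $x_1$. The last equation then reads $g(x_1)=0$. Since $g'(\theta)\ne0$, the Jacobian is nonsingular at the solution with $x_1=\theta$.

Arrange the $a_j$ in a $d\times d$ matrix $P_1$ and the $b_l$ in a $d\times d$ matrix $P_2$. Put $\xi=(x_1,x_2,P_1,P_2)$, and let $\xi^*$ be the solution with $x_1=\theta$. The system has the form $G(\xi,x_1P_1,x_2P_2)=0$, where $G$ is affine with rational coefficients. Introduce matrices $U_i$, symmetric matrices $W_i$ and scalars $\alpha_i$, and relax the system to

$$G(\xi,U_1,U_2)=0,\qquad
\begin{pmatrix}I&x_iI&P_i\\ x_iI&\alpha_iI&U_i\\ P_i^T&U_i^T&W_i\end{pmatrix}\succeq0\quad(i=1,2). \tag{8}$$

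This has size $6d$. The two Schur complements

$$\Delta_i=\begin{pmatrix}(\alpha_i-x_i^2)I&U_i-x_iP_i\\ (U_i-x_iP_i)^T&W_i-P_i^TP_i\end{pmatrix}$$

are positive semidefinite. With $\delta:=\operatorname{Tr}\Delta_1+\operatorname{Tr}\Delta_2$, we thus have $\|U_i-x_iP_i\|_F\le\delta$.

Use the Euclidean norm $\|\xi\|^2:=\sum_i(dx_i^2+\|P_i\|_F^2)$, and put $\eta:=\xi-\xi^*$. On the feasible set of (8), the vector $G(\xi,x_1P_1,x_2P_2)$ has norm at most a constant times $\delta$. It is also the sum of an invertible linear function of $\eta$ and a homogeneous quadratic function of $\eta$. So there is a constant $\kappa$ such that

$$\|\eta\|\le\kappa\,(\|\eta\|^2+\delta)$$

on the whole feasible set.

Choose a rational point $\xi_0$ with $\|\xi^*-\xi_0\|\le1/(4\kappa)$, and set $\phi:=\|\xi-\xi_0\|^2+\delta$. This function is affine with rational coefficients, because $\|\xi\|^2+\delta=\sum_i(d\alpha_i+\operatorname{Tr}W_i)$. Moreover,

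$$\phi-\|\xi^*-\xi_0\|^2=\|\eta\|^2+\delta+2\langle\eta,\xi^*-\xi_0\rangle\ \ge\ \tfrac12(\|\eta\|^2+\delta).$$

Hence $\phi$ has a unique minimizer over (8), given by $\xi=\xi^*$ and $\Delta_1=\Delta_2=0$.

Increasing $\alpha_i$ and $W_i$ shows that (8) is strictly feasible. The dual program therefore attains the same value. Combine the primal constraints, the dual constraints and the equality of the two objectives. The result is a feasible rational system of size $12d$, and all its solutions have $x_1=\theta$. Minimizing $x_1$ over it proves (i).

(ii) Let $m<2N^{1/4}-2$ and $\nu:=\binom{m+1}2+1$. The value of a program of size $m$ depends only on the affine subspace $\{(A(z),\phi(z))\}$ of $\mathbb R^\nu$. If this subspace has dimension $j$, it is the graph of an affine map on some $j$ of the coordinates. The vector $u$ of coefficients of that map is rational when the program is. Its length is

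$$(j+1)(\nu-j)\le\frac{(\nu+1)^2}4\le\frac{(m+2)^4}{16}<N .$$

There are finitely many choices of $m$ and of the coordinates. For each choice, quantifier elimination describes the relation "$\theta$ is the value" by sign conditions on finitely many polynomials $P\in\mathbb Q[u,\theta]$. For fixed $u$, the relation holds for at most one $\theta$. So that $\theta$ is a root of some $P(u,\cdot)$ which is not the zero polynomial. If $u$ is rational, the minimal polynomial of $\theta$ divides $P(u,\cdot)$.

A nonzero polynomial has finitely many monic divisors. Thus the monic polynomials of degree $N$ that divide some nonzero $P(u,\cdot)$, with $u$ complex, form a constructible set of dimension less than $N$. This set lies in a hypersurface of $\mathbb C^N$.

The monic squarefree real polynomials with exactly $s$ real roots form a nonempty open subset of $\mathbb R^N$. Polynomials whose lower coefficients all have the form $2a/b$, with $a,b$ odd, are dense in $\mathbb R^N$, and they are irreducible by Eisenstein's criterion. Take for $g$ one of them that lies in the open set and off the hypersurface. ∎
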